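# Maximum likelihood of evolutionary trees with rate variation: lower bounds for distance, quartet and parsimony methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Chor and Tuller showed that, on sparse inputs, approximating parsimony suffices for approximating the log-likelihood of the maximum likelihood (ML) tree. Later algorithms achieve constant ratios on all inputs by examining a few taxa at a time. These guarantees assume that all sites evolve at one rate. We determine how far they extend when rates vary.

**Results:** We study worst-case inputs on $n$ taxa under the Jukes–Cantor model, with gamma-distributed or freely estimated site rates.

1. Every method that chooses a topology from the site pattern counts of at most $t$ taxa at a time has approximation ratio $\Omega(\log n/\log t)$, regardless of its running time. This is tight for $2\le t\le n^{1/\ln\ln n}$. For fixed $t$, proposing polynomially many trees and keeping the most likely one still gives ratio $\Omega(\log n/\log\log n)$.
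2. The most likely tree among those within a factor $A$ of the optimal parsimony score has worst-case ratio $\Theta(1+(\log n)/A)$.
3. Suppose the sequences are distinct, with $n^{o(1)}$ non-zero entries per sequence and at most $n^{\beta+o(1)}$ per site, where $0\le\beta<1$. Then the worst-case ratio of a most parsimonious tree is asymptotically exactly $1/(1-\beta)$.

## 1 INTRODUCTION

Finding an ML tree is NP-hard, and so is approximating its log-likelihood within some constant factor (Chor and Tuller, 2005; Roch, 2006). It is therefore natural to choose the topology by a simpler criterion, and to fit the numerical parameters afterwards.

Two such approaches have provable guarantees. The first uses maximum parsimony (MP). Chor and Tuller (2005) consider sequences of length $k$ with at most $f_1$ non-zero entries per sequence and $f_2$ per site. When $f_1^2f_2^5=o(\log k)$, they convert an $A$-approximation for MP into an asymptotic $A$-approximation for log-likelihood. They ask what happens on general inputs.

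The second approach assembles a tree from small sets of taxa. It gives constant ratios for parsimony and for ancestral likelihood (Elias and Tuller, 2007; Alon *et al.*, 2010). Foroughmand-Araabi and Goliaei (2026) obtain from it a $(2\ln4+\varepsilon)$-approximation for log-likelihood on all inputs.

The likelihood guarantees above concern a single substitution rate, whereas sequence data are usually analysed with rates that vary across sites (Yang, 1993). For a supplied finite mixture of rates, Foroughmand-Araabi and Goliaei give the ratio $n+\varepsilon$.

In this paper we show that under rate variation both approaches lose a logarithmic factor.

Our main result concerns *local* methods, which see the alignment only through its restrictions to at most $t$ taxa. They include distance methods ($t=2$), quartet methods ($t=4$) and the algorithms that assemble bounded components. We construct many alignments that such a method cannot tell apart, although each tree fits only a small fraction of them. A method that proposes $N$ trees then has ratio $\Omega(\ln n/\ln(t+\ln N))$ (Theorem 3.4). Theorem 3.7 matches this bound over a wide range of parameters. We then find the trade-off between parsimony and likelihood (Theorem 3.8), and the exact effect of the per-site sparsity bound (Theorems 3.10 and 3.11). No complexity assumption is used.

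The closest earlier lower bounds concern identifiability. Baake (1998) and Steel (2009) showed that, under rate variation, different trees can induce the same pairwise distributions. Huson and Steel (2004) gave sequences whose distances and characters support different trees. These results treat $t=2$, and do not bound the likelihood that is lost. For DNA data generated under the gamma model, triples of taxa already remove the ambiguity (Allman *et al.*, 2008). Our inputs are not generated by the model. For approximating likelihood on such inputs, we show that even $n^{o(1)}$ taxa at a time are not enough.

## 2 MODEL, DEFINITIONS AND NOTATIONS

An input $S$ assigns a string of length $k$ over $\mathbb Z_c$ to each of $n$ taxa. The number of states $c\ge2$ is fixed, and $n$ is assumed large. The *row weight* of $S$ is the largest number of non-zero entries in a string. Its *column weight* is the largest number at a site. All our constructions use only the states 0 and 1.

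A *topology* $T$ is an unrooted binary tree whose leaves are the taxa. Each edge $e$ has a length $x_e\ge0$. At a site of rate $r$, the state at an arbitrary root is uniform. Independently along each edge, the state is redrawn uniformly with probability $1-\exp(-rx_e)$. This is the Jukes–Cantor model, or Neyman's model when $c=2$. Let $L_j(r)$ be the probability of the pattern observed at site $j$.

**DEFINITION 2.1.** [*Loss*] *For a family $\mathcal G$ of rate distributions, let*
$$\ell_{\mathcal G}(T)=\inf_{x,\;G\in\mathcal G}\ \sum_j-\ln\int L_j(r)\,dG(r).$$
*Write $\ell_\alpha$ when $\mathcal G$ contains only the gamma distribution of mean 1 and shape $\alpha$. When each site has its own rate parameter, let*
$$\ell_{\rm site}(T)=\inf_{x,\;r_1,\dots,r_k}\ \sum_j-\ln L_j(r_j).$$

Throughout, $\alpha>0$ is fixed. The loss $\ell$ is either $\ell_{\rm site}$, or $\ell_{\mathcal G}$ for a family containing this gamma distribution. This covers gamma rates with fixed or estimated shape, gamma rates with an estimated proportion of invariable sites, and an arbitrary estimated distribution. In every case
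$$\ell_{\rm site}(T)\le\ell(T)\le\ell_\alpha(T).$$
We therefore bound $\ell_{\rm site}$ from below and $\ell_\alpha$ from above. Let $\mathrm{OPT}=\min_T\ell(T)$. The *ratio* of $T$ is $\ell(T)/\mathrm{OPT}$. Implied constants depend only on $c$ and $\alpha$, unless indicated.

**DEFINITION 2.2.** [*Parsimony*] *Let $F$ be a forest obtained from $T$ by deleting edges. Let $C_j(F)$ be the least number of changes on $F$ that explains site $j$. Put $\mathrm{pars}(T)=\sum_jC_j(T)$ and $P=\min_T\mathrm{pars}(T)$.*

**DEFINITION 2.3.** [*Local methods*] *The $t$-counts of $S$ record, for every set of at most $t$ taxa and every pattern on that set, the number of sites showing the pattern. A $(t,N)$-local method is any rule, possibly randomized, that maps the $t$-counts to a list of at most $N$ topologies. Its ratio on $S$ is the expected ratio of the best listed topology.*

Thus the lengths and rates are fitted optimally to the whole alignment, and the best tree in the list is selected at no charge.

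We use three elementary facts.

- **(F1)** Deleting edges does not increase $C_j$. Also, $C_j(F)$ is at most the number of non-zero entries at site $j$.
- **(F2)** Suppose some characters together distinguish every two of $n'$ taxa, and $F$ has $a$ components. Then these characters need at least $n'-a$ changes on $F$ in total.
- **(F3)** Adding copies of a taxon changes neither $P$ nor $\mathrm{OPT}$. Removing the copies from a topology increases neither its loss nor its parsimony score.

A *labelled tree* is a tree of arbitrary degrees with a string at each vertex, in which the taxa are some of the vertices. Let $\Delta(e)$ be the set of sites at which the ends of $e$ differ. We obtain a topology by attaching each taxon through a new edge, pruning branches without taxa, resolving high degrees and suppressing vertices of degree two. New edges have length zero, so the distribution at the taxa is unchanged.

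Write $\theta_{ej}=1-\exp(-r_jx_e)$. A specified change on $e$ has probability $\theta_{ej}/c$. No change has probability $1-\theta_{ej}+\theta_{ej}/c\ge c^{-\theta_{ej}}$, by the weighted AM–GM inequality. Hence every labelled tree satisfies
$$-\ln L_j(r_j)\le \ln c+\ln c\sum_e\theta_{ej}+\sum_{e:\,j\in\Delta(e)}\ln\frac c{\theta_{ej}}.\tag{1}$$

## 3 RESULTS

### 3.1 The cost of a change

Under rate variation, a change is cheap at a site that changes often, and expensive at a site that changes rarely. This idea goes back at least to Felsenstein (1981). The next two lemmas give the quantitative forms we need.

**LEMMA 3.1.** *Partition the edges of a labelled tree into $I$ classes $E_i$. Let $b_{ij}$ edges of $E_i$ change site $j$, and let $b=\sum_{i,j}b_{ij}$. The resulting topology satisfies*
$$\ell_\alpha(T)\le\sum_{i,j}b_{ij}\ln\frac{I|E_i|}{b_{ij}}+O(k+b),$$
*where terms with $b_{ij}=0$ are zero.*

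**PROOF.** Let $b_i=\sum_jb_{ij}$. Give each edge of $E_i$ length $b_i/(k|E_i|)$, so the total length is $b/k$. Set
$$\rho_j=1+\frac kI\sum_{i:\,b_i>0}\frac{b_{ij}}{b_i}.$$
Then $\sum_j\rho_j\le2k$.

Restrict the rate integral at site $j$ to $[\rho_j,\rho_j+1]$. Since $\rho_j\ge1$, this interval has gamma probability at least $\exp(-O(\rho_j))$. The restrictions therefore cost $O(k)$ in total. For rates in these intervals, $\sum_{e,j}\theta_{ej}\le3b$. Since $1-\exp(-z)\ge\min(1,z)/2$, we also have $\theta_{ej}\ge b_{ij}/(2I|E_i|)$ for $e\in E_i$. Now apply (1). ∎

For the lower bound we cut the tree into small pieces, in the spirit of the uprooting argument of Chor and Tuller (2005).

**LEMMA 3.2.** *Suppose $\ell_{\rm site}(T)<k\ln c+\Lambda$, where $\Lambda>0$. Let $1\le g\le n$ and $h\ge1$ be integers. Then there are a forest $F$, obtained from $T$ by deleting edges and having at most $5n/g$ components, and a set $J$ of at most $h$ sites, such that*
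$$\Lambda\ge\ln\!\Big(\frac{nh}{8g^2\Lambda}\Big)\sum_{j\notin J}C_j(F).$$

**PROOF.** We may assume $k>h$, since otherwise $J$ can contain every site. Fix lengths and rates with loss below $k\ln c+\Lambda$. We first show that
$$\sum_{e,j}\theta_{ej}\le4\Lambda.\tag{2}$$
(For two states and equal rates, this is inequality (15) of Foroughmand-Araabi and Goliaei, 2026.)

Root $T$ at a leaf. Mark the edge at the root, and the longer child edge of each internal vertex. At every site, the marked edges carry at least half of $\sum_e\theta_{ej}$.

The increments in $\mathbb Z_c$ along the edges are independent of each other and of the root state. Condition on the increments of the unmarked edges. Every internal vertex is joined to a leaf by unmarked edges, so the observed pattern now determines all the marked increments. Each value of an increment has probability at most $1-\theta_{ej}/2$. Thus $L_j\le c^{-1}\exp(-\sum_e\theta_{ej}/4)$, which gives (2).

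Delete the $\lceil n/g\rceil$ longest edges, and let $J$ consist of the $h$ fastest sites. Since $\theta_{ej}$ increases with both length and rate, (2) gives
$$\theta_{ej}\le\delta:=\frac{4g\Lambda}{nh}$$
for every remaining edge $e$ and every $j\notin J$.

Next, while some component has a non-root vertex whose subtree contains at least $g$ vertices, delete the edge above a lowest such vertex. There are at most $2n/g$ such deletions. The resulting forest $F$ has at most $3n/g+2\le5n/g$ components, each with fewer than $2g$ edges.

Fix $j\notin J$. The observed pattern requires a redraw on at least $C_j(K)$ edges of each component $K$. By a union bound this has probability at most $(2g\delta)^{C_j(K)}$, and these events are independent for different components. Given the set of edges with a redraw, the state at a leaf is still uniform. Hence $L_j\le c^{-1}(2g\delta)^{C_j(F)}$. For $j\in J$ we use $L_j\le1/c$. Summing the negative logarithms proves the lemma. ∎

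### 3.2 A lower bound for local methods

We first build two matrices with equal $t$-counts. One has many columns containing a single 1. The other has all its 1s in few columns.

Matching moments by polynomial methods is a standard device in lower bounds for distribution estimation (Raskhodnikova *et al.*, 2009; Wu and Yang, 2016). We combine it with the $t$-wise independent variables of Joffe (1974).

**LEMMA 3.3.** *Let $t\ge2$. Let $Q$ and $m$ be powers of two with $t^4<Q\le2t^4$ and $m\ge Q$. There are a positive integer $w=O_t(m^t)$ and binary $m\times5wm$ matrices $U,V$ such that:*

1. *$U$ and $V$ have the same $t$-counts;*
2. *$U$ contains at least $w$ copies of each of the $m$ unit columns;*
3. *$V$ has at most $4wQ$ non-zero columns;*
4. *each matrix contains at most $4wm$ ones.*

**PROOF.** For $1\le i\le t$, put
$$p_i=\frac{i^4}Q,\qquad \gamma_i=\prod_{1\le j\le t,\ j\ne i}\frac{j^4}{j^4-i^4}.$$
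The $\gamma_i$ are the Lagrange weights for evaluation at zero from the nodes $p_i$. Therefore
$$\sum_i\gamma_ip_i^{a-1}=\begin{cases}1&a=1,\\0&2\le a\le t.\end{cases}\tag{3}$$
Factor $j^4-i^4=(j^2-i^2)(j^2+i^2)$. We have
$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le2,\qquad \prod_{j\ne i}\frac{j^2}{j^2+i^2}\le2^{1-i}.$$
Hence $\sum_i|\gamma_i|\le4$.

Index the rows by the field $\mathbb F_m$, and fix a subset $A_i\subset\mathbb F_m$ of size $p_im$. Each polynomial $f$ of degree below $t$ defines a column, with a 1 in row $y$ exactly when $f(y)\in A_i$. Call these $m^t$ columns *batch $i$*. For any $a\le t$ rows, a fraction $p_i^a$ of this batch has 1s in all of them. Let
$$w=m^t\prod_i i^4\prod_{i<j}(j^4-i^4).$$
Then $w|\gamma_i|/p_i$ is a multiple of $m^t$.

Repeat batch $i$ to obtain $w|\gamma_i|/p_i$ columns. Put them in $V$ if $\gamma_i>0$, and in $U$ otherwise. This uses at most $4wQ$ columns altogether. Add $w$ copies of each unit column to $U$. Pad both matrices with zero columns to width $5wm$.

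By (3), on every non-empty set of at most $t$ rows, $U$ and $V$ have equally many all-one columns. Their widths are also equal, so inclusion–exclusion gives property 1. Properties 2 and 3 hold by construction. Each row of $V$ has $w\sum_{\gamma_i>0}\gamma_i\le4w$ ones, and the same holds for $U$ by property 1. ∎

**THEOREM 3.4.** *For all large $n$, all $t\ge2$ and all $N\ge1$, every $(t,N)$-local method has ratio*
$$\Omega\!\left(\frac{\ln n}{\ln(t+\ln N)}\right)$$
*on some input with $n$ taxa. For fixed $t$, the input has $k=O_t(n^{(t+1)/2})$ sites.*

**PROOF.** Put $\kappa=t+\ln N$. Since every ratio is at least 1, we may assume $\kappa\le n^{1/10}$. Let $u=\lceil8\ln(2N)\rceil$, and let $m$ be the largest power of two with $um^2\le n$. Then $um^2>n/4$ and $m=\Omega(n^{0.45})$, so $m\ge2t^4$. By (F3) we may assume $n=um^2$. Take $Q,w,U,V$ from Lemma 3.3, and write $U_y,V_y$ for the rows.

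*The inputs.* The taxa are the triples $(i,y,z)\in[u]\times[m]\times[m]$, viewed as $u$ square grids. Each grid has its own $10wm$ sites, at which the taxa of the other grids are zero. For $\sigma\in\{0,1\}^u$, define $S_\sigma$ by giving taxon $(i,y,z)$ the following string on the sites of its grid:
$$(U_y,V_z)\quad\text{if }\sigma_i=0,\qquad\qquad (V_y,U_z)\quad\text{if }\sigma_i=1.$$
A set of $t$ taxa involves at most $t$ values of $y$ and at most $t$ values of $z$ in each grid. Hence all the $S_\sigma$ have the same $t$-counts. Their length is $k=10wmu=O_t(n^{(t+1)/2})$.

*Every input has a tree of small loss.* Start from a root labelled zero. If $\sigma_i=0$, join the root to a vertex $(U_y,0)$ for each $y$, and join this vertex to all the taxa $(i,y,z)$. If $\sigma_i=1$, use vertices $(0,U_z)$ in the same way.

This tree has at most $2n$ edges. The sites taken from $U$ change at most $4wmu$ times in total. The sites taken from $V$ change at most $4wn$ times, and at most $4wQu$ of them change at all. For each of the latter we use
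$$b\ln\frac{2n}b\le b\ln(Qu)+\frac{2n}{Qu}.$$
Lemma 3.1, with one class, gives
$$\mathrm{OPT}(S_\sigma)\le4wmu\ln(2n)+4wn\ln(Qu)+O(wn)=O(wn\ln\kappa).\tag{4}$$

*No tree fits two distant inputs.* Put $\Lambda=wn\ln n/100$. Call $T$ *good* for $\sigma$ if $\ell_{\rm site}(T)<\Lambda$ on $S_\sigma$. Suppose that $T$ is good for two vectors $\sigma,\sigma'$ that differ in at least $u/4$ coordinates.

Apply Lemma 3.2 to both inputs, with $g=80$ and $h=wum/32$. We obtain forests $F_\sigma$ and $F_{\sigma'}$. Let $F$ keep only their common edges. It has at most $n/8$ components.

For each grid $i$ with $\sigma_i\ne\sigma_i'$, consider the $2m$ binary characters that indicate its rows and its columns. Together, these characters distinguish at least $n/4$ taxa. By (F2) they need at least $n/8$ changes on $F$.

The row characters of such a grid each occur $w$ times in one of the two inputs, as unit columns of $U$. Its column characters each occur $w$ times in the other. So in one input, say $S_\sigma$, these sites need at least $wn/16$ changes on $F$, and hence on $F_\sigma$.

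By (F1), each of these sites needs at most $m$ changes. The exceptional set $J$ therefore accounts for at most $hm=wn/32$ of the changes. Since $um\ge\sqrt n$, Lemma 3.2 yields
$$\Lambda\ge\frac{wn}{32}\ln\frac{um}{O(\ln n)}\ge\Big(\frac1{64}-o(1)\Big)wn\ln n.$$
This contradicts the choice of $\Lambda$.

*Conclusion.* The vectors for which a given tree is good thus lie in one Hamming ball of radius $u/4$. By Hoeffding's inequality, they form at most a fraction $\exp(-u/8)\le1/(2N)$ of $\{0,1\}^u$.

Choose $\sigma$ uniformly. The method's list is independent of $\sigma$, so with probability at least $1/2$ it contains no good tree. For some $\sigma$, the best listed tree therefore has expected loss at least $\Lambda/2$. Comparing with (4) completes the proof. ∎

For example, Chor and Tuller suggest running their algorithm with different roots and subforest sizes, and keeping the most likely result. Suppose its parsimony subroutine is local for a fixed $t$, as a minimum spanning tree is. Then this is a local method with $N\le n^2$, so under rate variation its worst-case ratio is $\Omega(\log n/\log\log n)$.

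**OBSERVATION 3.5.** *Theorem 3.4 also holds for the discrete gamma model (Yang, 1994) with a fixed number $K\ge2$ of equally likely categories and an estimated shape. The constant then depends on $K$.*

**PROOF.** This loss is also at least $\ell_{\rm site}$, so only (4) needs checking. In the same labelled tree, give every edge length 1. Give rate $1/(Qu)$ to the sites that come from non-zero columns of $V$, and rate $1/n$ to the rest. By (1), the loss is $O(wn\ln\kappa)$.

The ratio of the two highest category rates is continuous in the shape, and tends to 1 and to $\infty$ at the two extremes. After rescaling the lengths, some shape therefore supplies both our rates. Selecting a category at each site costs $k\ln K=O(wn)$. ∎

### 3.3 Tightness of the local bound

We now give local methods that match Theorem 3.4. We make no claim about their running time.

For a pair $e$ of taxa, let $d(e)=|\Delta(e)|$. For $q\in[0,1]^k$, define
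$$\mathrm{cost}_q(e)=\sum_{j\in\Delta(e)}\Big(1+\ln\frac1{q_j}\Big).$$
For a set $E$ of pairs, let $p_j$ be the fraction of them that differ at site $j$, and put
$$H(E)=|E|\sum_jp_j\Big(1+\ln\frac1{p_j}\Big),\qquad H(\emptyset)=0.$$
Since $p\ln(q/p)\le q$,
$$H(E)\le\sum_{e\in E}\mathrm{cost}_q(e)+|E|\sum_jq_j.\tag{5}$$

Let $\lambda=\lceil\log_2n\rceil$, and let $\tau_i=2^ik/n$ for $0\le i\le\lambda$. A *layered tree* is a spanning tree on the taxa whose edges are partitioned into $E_0,\dots,E_\lambda$. By Lemma 3.1, its topology satisfies
$$\ell(T)\le\sum_iH(E_i)+O\Big(k+\ln\ln n\sum_ed(e)\Big).\tag{6}$$
Note that $k=O(\mathrm{OPT})$, because every $L_j$ is at most $1/c$.

**LEMMA 3.6.** *There are a layered tree and vectors $q^0,\dots,q^\lambda\in[0,1]^k$ such that*
$$\sum_jq^i_j\le\tau_i,\qquad \mathrm{cost}_{q^i}(e)\le\tau_i\ \text{ for }e\in E_i,\qquad \sum_i\tau_i|E_i|=O(\mathrm{OPT}).$$

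**PROOF.** Fix a topology, lengths and site rates with loss $\ell_0\le2\,\mathrm{OPT}$. As in the usual doubling argument for Steiner trees, draw the tree in the plane and consider the $n$ paths between consecutive leaves.

These paths can be coloured with three colours so that paths of the same colour share no edge. This is clear for three leaves. When a leaf is replaced by a pair of sibling leaves, the new path shares edges with only two others, and takes the remaining colour.

For a consecutive pair $e$, let $q^e_j$ be the probability that site $j$ is redrawn somewhere on its path. Let $\varphi_e$ be the negative log-probability of the observed difference in $\mathbb Z_c^k$ between its two strings. Differences along edge-disjoint paths are independent, and the data determine them. Hence $\sum_e\varphi_e\le3\ell_0$.

A site in $\Delta(e)$ contributes $\ln(c/q_j^e)$ to $\varphi_e$. Any other site contributes at least $q_j^e/2$. It follows that
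$$\sum_jq_j^e\le2\varphi_e,\qquad \mathrm{cost}_{q^e}(e)\le2\varphi_e.$$

Drop one pair to obtain a spanning path. Put each remaining pair $e$ in the first class $i<\lambda$ with $2\varphi_e\le\tau_i$, or in $E_\lambda$ if there is none. For $i<\lambda$, let $q^i$ be the vector of the longest path in the class, or zero if the class is empty. It dominates the other vectors of the class coordinatewise. Let $q^\lambda$ be the all-one vector. The first two claims follow, using $\tau_\lambda\ge k$ for the last class.

Finally, $\tau_0|E_0|\le k$, and $\tau_i\le4\varphi_e$ whenever $e\in E_i$ and $i\ge1$. Thus $\sum_i\tau_i|E_i|\le k+12\ell_0$. ∎

**THEOREM 3.7.**

1. *For $2\le t\le n$, some $(t,1)$-local method has ratio $O(\ln n/\ln t+\ln\ln n)$ on every input.*
2. *For $\ln N\ge\ln^3n$, some $(4,N)$-local method has ratio $O(\ln n/\ln\ln N+\ln\ln n)$ on every input.*

**PROOF.** (1) Let $s=\lfloor t/2\rfloor$, and truncate the series for $1+\ln(1/p)$:
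$$\psi(p)=1+\sum_{a=1}^{s-1}\frac{(1-p)^a}a.$$
If $p\le1/2$ and $a\le1/p$, then $(1-p)^a\ge1/4$. Also $\psi\ge1$ throughout $[0,1]$. Hence
$$\tfrac14\big(1+\ln\min(s,1/p)\big)\le\psi(p)\le1+\ln(1/p).$$

Put $\widetilde H(E)=|E|\sum_jp_j\psi(p_j)$. When $|E|\le n$, every non-zero $p_j$ is at least $1/n$. Therefore
$$\sum_{e\in E}d(e)\le\widetilde H(E)\le H(E)\le4\,\frac{1+\ln n}{1+\ln s}\,\widetilde H(E).\tag{7}$$

The sum $\sum_jp_j^a$ is the average, over $a$-tuples of pairs from $E$, of the number of sites at which all $a$ pairs differ. For $a\le s$ it is determined by the $t$-counts. So $\widetilde H(E)$ is determined by them as well.

The method returns a layered tree minimizing $\sum_i\widetilde H(E_i)$. By Lemma 3.6 and (5), the minimum is $O(\mathrm{OPT})$. Now apply (7) and (6).

(2) Let
$$M=\min\Big(n,\Big\lfloor\frac{\ln N}{2(\lambda+1)\ln n}\Big\rfloor\Big).$$
The assumption on $N$ gives $\ln M=\Omega(\min(\ln n,\ln\ln N))$.

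Fix a layer of Lemma 3.6, and write $q=q^i$ and $\tau=\tau_i$. Let $\chi_e$ be the indicator vector of $\Delta(e)$. Let $\xi_j=\ln\max(1,Mq_j)$. Since $\ln^2z\le z$ for $z\ge1$, we have $\|\xi\|_2^2\le M\tau$. With maxima taken coordinatewise,
$$\mathrm{cost}_{\max(q,1/M)}(e)=(1+\ln M)\,d(e)-\langle\chi_e,\xi\rangle.$$

We approximate $\xi$ by the perceptron argument (Novikoff, 1962). Start with $v=0$. While some pair has $d(e)\le\tau$ and $|\langle\chi_e,\xi-v\rangle|>\tau$, add $\pm\chi_e$ to $v$, with the sign of this inner product. Each step lowers $\|\xi-v\|_2^2$ by more than $\tau$. So the process stops within $M$ steps.

The method tries, for every layer, every sum $v$ of at most $M$ signed vectors $\chi_e$. There are at most $n^{2M(\lambda+1)}\le N$ combinations. Layer $i$ *accepts* a pair $e$ if
$$d(e)\le\tau_i\qquad\text{and}\qquad(1+\ln M)\,d(e)-\langle\chi_e,v\rangle\le2\tau_i.$$
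This test uses only 4-counts. For each combination, the method lists a layered tree of accepted pairs that minimizes $\sum_i\tau_i|E_i|$, if one exists.

Consider the combination produced by the perceptron argument. It accepts the tree of Lemma 3.6, so the listed tree has $\sum_ed(e)\le\sum_i\tau_i|E_i|=O(\mathrm{OPT})$. Every pair accepted in layer $i$ has $\mathrm{cost}_{\max(q^i,1/M)}(e)\le3\tau_i$, and therefore
$$\mathrm{cost}_{\max(q^i,1/n)}(e)\le3\tau_i\,\frac{1+\ln n}{1+\ln M}.$$
The coordinates of $\max(q^i,1/n)$ sum to at most $2\tau_i$. The claim follows from (5) and (6). ∎

Suppose that $t+\ln N\le n^{1/\ln\ln n}$. Then Theorem 3.4 is tight up to a constant factor when $N=1$. It is also tight when $t\ge4$ and $\ln N\ge\ln^3n$.

### 3.4 Parsimony on general inputs

Exact MP is not a local method, so it needs a separate example. For the upper bound we use the theorem of Tuffley and Steel (1997): in the symmetric $c$-state model, a pattern with parsimony score $C$ on $T$ has probability at most $c^{-C-1}$, for any edge lengths. Thus
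$$\ell(T)\ge\big(k+\mathrm{pars}(T)\big)\ln c.\tag{8}$$

**THEOREM 3.8.** *Let $A\ge1$.*

1. *Every input has a tree with $\mathrm{pars}(T)\le AP$ and ratio $O(1+(\ln n)/A)$.*
2. *For large $n$ and $A\le\ln n$, there is an input of row weight $O(A\ln\ln n)$ on which every tree with $\mathrm{pars}(T)\le AP$ has ratio $\Omega((\ln n)/A)$.*

**PROOF.** (1) If an ML tree has score at most $AP$, take it. Otherwise $\mathrm{OPT}\ge(k+AP)\ln c$ by (8). By Lemma 3.1, an MP tree has loss $O(k+P\ln n)$.

(2) Let $d=\lceil\log_2\ln n\rceil$, $s=2^d$ and $B=\lceil4A\rceil$. By (F3) we may assume $n=ms$ for an integer $m$. There is one taxon for each $y\in[m]$ and $z\in\{0,1\}^d$. Its string is the $y$-th unit vector of length $m$, followed by $B$ copies of $z$.

Take a spanning tree of the cube $\{0,1\}^d$, with the first block set to zero, and attach each taxon to its vertex $z$. This shows that $P\le n+Bs\le2n$.

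For the likelihood we use a different tree. Join the zero string to each taxon $(y,0)$. For $z\ne0$, join $(y,z)$ to $(y,z')$, where $z'$ is $z$ with its first 1 erased. This tree has $n$ edges. Each site of the first block changes once, and each copy of coordinate $i$ changes $n2^{-i}$ times. By Lemma 3.1,
$$\mathrm{OPT}\le m\ln n+Bn\sum_{i\ge1}i2^{-i}\ln2+O(Bn)=O(An).$$

Now let $\mathrm{pars}(T)\le AP$. A single copy of the $d$ coordinates needs at most $AP/B\le n/2$ changes on $T$. Suppose $\ell_{\rm site}(T)<\Lambda:=n\ln n/5$, and apply Lemma 3.2 with $g=50$ and $h=\lfloor m/8\rfloor$.

The first block, together with one copy of the coordinates, distinguishes all the taxa. By (F2), the first block therefore needs at least $9n/10-n/2$ changes on $F$. By (F1), at most $hs\le n/8$ of these are at sites in $J$. At least $n/4$ remain, so
$$\Lambda\ge\frac n4\ln\frac m{O(\ln n)}=\Big(\frac14-o(1)\Big)n\ln n.$$
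This is a contradiction. Hence $\ell(T)\ge n\ln n/5$. ∎

Taking $A=\varepsilon\ln n$ for a small constant $\varepsilon$, and then $A=\sqrt{\ln n}$, gives the following.

**COROLLARY 3.9.** *On some inputs, every ML tree has parsimony score $\Omega(P\log n)$. On some inputs, every tree is a factor $\Omega(\sqrt{\log n})$ from optimal in at least one of the two criteria.*

### 3.5 The exact ratio for sparse inputs

We return to sparse inputs. For $\beta=0$, the next theorem says that an approximation ratio for parsimony carries over to likelihood, even under rate variation. When $k$ is polynomial in $n$, its hypothesis on the weights is weaker than $f_1^2f_2^5=o(\log k)$.

**THEOREM 3.10.** *Fix $0\le\beta<1$. Consider inputs of $n$ distinct strings, with row weight $f_1=n^{o(1)}$ and column weight $f_2\le n^{\beta+o(1)}$. Every tree with $\mathrm{pars}(T)\le AP$ has ratio at most $(1+o(1))A/(1-\beta)$.*

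**PROOF.** Take an optimal parsimony labelling of $T$, and give each edge length $x=1/(n\ln n)$. At rate $r$, the redraw probability lies between $\min(1,r)x/2$ and $rx$. By Jensen's inequality, $-\ln\mathbb E L_j(r)\le\mathbb E[-\ln L_j(r)]$. Under the gamma distribution, $\mathbb Er=1$ and $\mathbb E\ln(1/\min(1,r))$ is finite. So (1) gives
$$\ell_\alpha(T)\le(1+o(1))\big(k\ln c+\mathrm{pars}(T)\ln n\big).\tag{9}$$

It remains to prove that $\mathrm{OPT}\ge k\ln c+(1-\beta-o(1))P\ln n$. Fix $0<\varepsilon<1-\beta$, and put $\Lambda=(1-\beta-\varepsilon)P\ln n$. Suppose some topology has $\ell_{\rm site}<k\ln c+\Lambda$. Since the strings are distinct, $P\ge n-1$. Apply Lemma 3.2 with
$$g=\lceil f_1\ln n\rceil,\qquad h=\Big\lfloor\frac P{f_2\ln n}\Big\rfloor.$$

Label the components of $F$ optimally. Those that contain taxa can be joined into a single labelled tree by edges between taxa. Each new edge has at most $2f_1$ changes. Hence
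$$\sum_jC_j(F)\ge P-\frac{10nf_1}g=(1-o(1))P.$$
The sites in $J$ account for at most $hf_2=o(P)$ of these changes. Also,
$$\frac{nh}{8g^2\Lambda}\ge\frac n{16g^2f_2\ln^2n}\ge n^{1-\beta-o(1)}.$$
Lemma 3.2 now gives $\Lambda\ge(1-\beta-o(1))P\ln n$, a contradiction for large $n$. ∎

The factor $1/(1-\beta)$ is attained by the strings used in the reductions from vertex cover (Day *et al.*, 1986; Chor and Tuller, 2005). In our example, parsimony builds the tree on the smaller of two vertex covers, while likelihood favours the larger one.

**THEOREM 3.11.** *For every $0<\beta<1$, there are arbitrarily large inputs of distinct strings, with row weight 2 and column weight $n^{\beta+o(1)}$, on which every MP tree has ratio $(1+o(1))/(1-\beta)$.*

**PROOF.** Let $\nu\to\infty$, and put $m=\lceil\nu^\beta\rceil$, $u=\lceil\nu^{1-\beta}\rceil$ and $s=\lceil\ln\nu\rceil$. Take $u$ disjoint copies of the complete bipartite graph $K_{m,s}$. The sites are the vertices of this graph. The taxa are the zero string and the indicator strings of the edges, so $n=ums+1$. Call the $us$ sites of degree $m$ *hubs*. The column weight is $m=n^{\beta+o(1)}$.

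A vertex cover defines a labelled tree. Join the zero string to the unit string of each cover vertex, and join each edge string to the unit string of a vertex covering it. Using the hubs gives $P\le n-1+us$. Using the other vertices, each hub changes $m$ times and each other site changes once. By Lemma 3.1,
$$\mathrm{OPT}\le um\ln(2n)+n\ln(2n/m)+O(n)=(1-\beta+o(1))\,n\ln n.$$

Let $T$ be any MP tree, with an optimal labelling. Contract its edges without changes, and subdivide the others so that each edge changes one site. The result has $P+1$ vertices, so at most $us$ of them are not taxa.

Two taxa differ in at least two sites, so no edge joins two taxa. At most $us$ edges join two non-taxa. A non-taxon is joined by hub changes to at most $s$ taxa, because all these taxa agree outside the hubs. The hubs therefore change at most $us(s+1)=o(n)$ times on $T$.

Fix $0<\varepsilon<1$, and suppose $\ell_{\rm site}(T)<\Lambda:=(1-\varepsilon)n\ln n$. Apply Lemma 3.2 with $g=s$ and $h=\lfloor n/s^2\rfloor$. By (F2), the non-hub sites need $(1-o(1))n$ changes on $F$. By (F1), those in $J$ account for at most $hs=o(n)$ of them. The logarithm in the lemma is $(1-o(1))\ln n$, which gives a contradiction.

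Thus $\ell(T)\ge(1-o(1))n\ln n$. The matching upper bound on the ratio is Theorem 3.10. ∎

The gap is caused by rate variation alone. With equal rates, the proof of Lemma 3.2 works with $h=k$ and $J$ empty, since all sites have the same $\theta_{ej}$. Here $k=n^{1-o(1)}$, so every tree then has loss at least $(1-o(1))n\ln n$. The proof of (9), with $r=1$, shows that every MP tree attains this value.

## 4 DISCUSSION AND CONCLUSION

With a single substitution rate, the cost of an edge depends only on how many sites change along it. With rate variation, it also depends on how often those sites change elsewhere in the tree. Counts on $t$ taxa cannot reliably separate sites that change on a $t^{-O(1)}$ fraction of the edges from sites that change far more rarely. This accounts for the ratio $\log n/\log t$.

Parsimony weighs all changes equally, and so meets a similar difficulty. When the rows are sparse, a column weight of $n^{o(1)}$ removes it, and no fixed positive power of $n$ does.

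Our lower bounds concern what a topology is chosen from. They are not hardness results for general algorithms. In particular, they do not apply to searches that are guided step by step by the likelihood of the whole alignment. The inputs are constructed for the worst case, and the sequence length in Theorem 3.4 is guaranteed to be polynomial only when $t$ is fixed.

Several questions remain. For fixed $t$ and polynomially many candidate trees, we have placed the best ratio only between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We have not determined whether the additive $\ln\ln n$ in Theorem 3.7 is necessary. Finally, can local methods lose an unbounded factor on data generated by a tree with an unknown rate distribution?
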